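\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Prop}[theorem]{Proposition}
\newtheorem{Cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[theorem]{Remark}
\newtheorem{Alg}[theorem]{Algorithm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\re}{Re}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ms}{\mathbin{\sigma}}
\newcommand{\hs}{\mathbin{!_s}}

\title{The optimal backward error\\ of the geometric mean of two matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the smallest normwise backward error that can be guaranteed for the geometric mean of two positive definite matrices of fixed size $n\ge3$, when the result is stored entry by entry in binary floating-point with unit roundoff $u$. For data with condition numbers at most $\kappa$, it is of order $\min\{u\sqrt\kappa,u^{2/3}\}$. Hence no algorithm with this kind of output is backward stable. Among forward stable algorithms the best worst-case order is $u^{1/2}$, and we find the whole trade-off between the two errors. The lower bounds are attained, up to factors depending on $n$, by an algorithm which runs in the working precision. For $n\ge4$ we also show that the weighted arithmetic means are the only Kubo--Ando means for which a backward error $O(u)$ can be guaranteed.
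\end{abstract}

\section{Introduction}\label{sec:intro}

When $\sqrt{ab}$ is evaluated in floating-point arithmetic, the result is the exact geometric mean of $a$ and of a number which differs from $b$ by a few rounding errors. We ask whether a similar statement can hold for matrices.

Call a matrix positive if it is Hermitian positive definite. The geometric mean of two positive $n\times n$ matrices is
\[
A\#B=A(A^{-1}B)^{1/2},
\]
and it is the only positive solution of $XA^{-1}X=B$ \cite[Ch.~4]{bhatia}. The same formula defines $A\#B$ for every \emph{admissible} pair of complex matrices, by which we mean that $sA+(1-s)B$ is invertible for all $s\in[0,1]$. We use the spectral norm and set $\|(A,B)\|=\max\{\|A\|,\|B\|\}$. The \emph{backward error} of an approximation $Y$ to $A\#B$ is
\begin{equation}\label{eq:beta}
\beta(Y)=\inf\left\{\frac{\|(H,K)\|}{\|(A,B)\|}\ :\ Y=(A+H)\#(B+K)\right\},
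\end{equation}
where $(A+H,B+K)$ ranges over the admissible pairs. Our lower bounds thus allow non-Hermitian perturbations. In our upper bounds the perturbed matrices are always positive.

Let $\mathbb F$ be the set of binary floating-point numbers with $p$ digits and unrestricted exponent, and let $u=2^{-p}$. A \emph{machine matrix} is one whose entries have real and imaginary parts in $\mathbb F$. A \emph{machine pair} is a pair of positive machine matrices. An algorithm which maps machine pairs to machine matrices is \emph{backward stable} if $\beta(Y)=O(u)$ uniformly in the data. It is \emph{forward stable} if its relative error is $O(u)\cond(A,B)$, where
\[
\cond(A,B)=\frac{\|d\varphi_{(A,B)}\|\,\|(A,B)\|}{\|A\#B\|},\qquad \varphi(A,B)=A\#B.
\]
See \cite{asna,bnv} for these notions in general.

Iannazzo \cite{ian} bounds the condition number of the geometric mean and compares several algorithms for it. He regards the Cholesky--Schur method as numerically stable because each of its steps is stable, and he proposes a second method built on a polar decomposition, which can be computed in a backward stable way. The backward error of the mean itself is not estimated there. Further bounds for the derivative are given by Grover and Mishra \cite{gm}, and the subject is surveyed in \cite{survey}. Algorithms for the more general function $Af(A^{-1}B)$ are studied by Bini, Fasi and Iannazzo \cite{bfi}. Bini and Iannazzo \cite{bi} have recently proposed methods based on the ordinary and the generalized singular value decomposition. They prove mixed forward-backward stability for functions of one matrix, and find experimentally that for two matrices the new methods are more accurate than the Cholesky--Schur method. We know of no earlier lower bound which applies to all algorithms for the mean.

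For some other problems it is well known that the correctly rounded solution can have a large backward error; an example is the square root of a nonnormal matrix \cite[Sec.~6.1]{fm}. An observation of that kind leaves open whether a different machine matrix does better. For the geometric mean we give lower bounds which hold for every machine matrix.

The contributions are the following. In each of them $n$ is fixed, $u$ is sufficiently small, and orders of magnitude are meant up to factors depending on $n$ and on the mean.
\begin{enumerate}
\item For $n\ge3$ and data with condition numbers at most $\kappa$, the best worst-case backward error is of order
\[
\min\{u\sqrt\kappa,\ u^{2/3}\}
\]
(Theorem \ref{thm:main} and Corollary \ref{cor:opt}). In particular, no modification of the algorithms of \cite{ian,bfi,bi} which returns a machine matrix is backward stable, even if it uses exact arithmetic internally.
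\item Let $n\ge3$ and $C_nu\le\zeta\le u^{2/3}$, for a suitable constant $C_n$. Among the algorithms whose relative error is at most $\zeta\cond(A,B)$, the best worst-case backward error is of order $u/\sqrt\zeta$ (Theorem \ref{thm:trade} and Corollary \ref{cor:opt}). For forward stable algorithms this is $u^{1/2}$.
\item For $n\ge4$, every Kubo--Ando mean other than the weighted arithmetic means has a best worst-case backward error of order at least $u^{3/4}$ and at most $u^{1/2}$ (Theorem \ref{thm:all}). The order $u^{1/2}$ is exact for the harmonic mean, and every exponent in $[1/2,2/3]$ is exact for some mean (Corollary \ref{cor:exp}).
\end{enumerate}

The paper is organized as follows. Section \ref{sec:prop} collects some properties of matrix means. Section \ref{sec:cond} relates errors in the mean to errors in the data. The lower bounds are proved in Section \ref{sec:lower}, and an algorithm which attains them is analyzed in Section \ref{sec:alg}. Section \ref{sec:other} treats other means, and Section \ref{sec:concl} lists what remains open.

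We write $\mu(X)=\|X\|\|X^{-1}\|$, and $X\le Y$ when $Y-X$ is positive semidefinite. The columns of the identity are $e_1,\dots,e_n$. The symbol $C_n$ denotes a positive constant depending only on $n$, not always the same one. We use two facts about $\mathbb F$: it contains all multiples of $2u$ in $[1,2]$, and all its elements of modulus at least $1/2$ are integer multiples of $u$.

\section{Some properties of matrix means}\label{sec:prop}

For an admissible pair and $s\in[0,1]$, the weighted harmonic mean is
\[
A\hs B=A\bigl(sA+(1-s)B\bigr)^{-1}B .
\]
By the theorem of Kubo and Ando \cite{ka}, their operator means are exactly the functions
\begin{equation}\label{eq:ka}
A\ms B=\int_{[0,1]}A\hs B\;dm(s)=Af(A^{-1}B),\qquad f(\la)=1\ms\la,
\end{equation}
where $m$ is a probability measure. We call them simply means. On positive pairs they are monotone and jointly concave. The geometric mean corresponds to $dm=ds/(\pi\sqrt{s(1-s)})$. The weighted arithmetic means $(1-t)A+tB$, $0\le t\le1$, correspond to the measures supported on $\{0,1\}$.

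Formula \eqref{eq:ka} defines $A\ms B$ for all admissible pairs, and gives the congruence invariance
\[
(X^*AX)\ms(X^*BX)=X^*(A\ms B)X\qquad(X\text{ invertible}).
\]
The backward error for $\sigma$ is defined as in \eqref{eq:beta}.

We need an expansion with an exact remainder. It is obtained by completing a square, as in the variational description of the parallel sum \cite{ad}.

\begin{lemma}\label{lem:exp}
Let $A,B$ be positive, and set $C=sA+(1-s)B$, $P=AC^{-1}$, $Q=BC^{-1}$. If $C'=C+sH+(1-s)K$ is invertible, then
\begin{multline}\label{eq:exp}
(A+H)\hs(B+K)=A\hs B+(1-s)QHQ^*+sPKP^*\\
-s(1-s)(QH-PK)\,C'^{-1}(HQ^*-KP^*).
\end{multline}
\end{lemma}

\begin{proof}
The case $s=1$ is immediate, so let $s<1$. With $A'=A+H$ and $B'=B+K$ we have $(1-s)\,A'\hs B'=A'-sA'C'^{-1}A'$ and
\[
A'C'^{-1}A'=PA'+A'P^*-PC'P^*+(A'-PC')C'^{-1}(A'-C'P^*).
\]
Since $I-sP=(1-s)Q$, we get $A'-PC'=(1-s)(QH-PK)$ and $A'-C'P^*=(1-s)(HQ^*-KP^*)$. Moreover,
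\[
A'-s(PA'+A'P^*-PC'P^*)=(1-s)^2QA'Q^*+s(1-s)PB'P^*.
\]
Substitute and divide by $1-s$. Taking $H=K=0$ shows that the terms free of $H$ and $K$ add up to $A\hs B$.
\end{proof}

\begin{lemma}\label{lem:lip}
Let $A,B$ be diagonal with diagonal entries in $[\eps,1]$, and let $\|(H,K)\|\le\delta\le\eps/10$. Then, for every mean,
\[
\|(A+H)\ms(B+K)-A\ms B\|\le\frac{5\delta}{2\eps}.
\]
\end{lemma}

\begin{proof}
We have $s\|P\|\le1$ and $\|P\|\le1/\eps$, so $s\|P\|^2\le1/\eps$. Likewise $(1-s)\|Q\|^2\le1/\eps$, while $\|C'^{-1}\|\le1/(\eps-\delta)$. The linear part of \eqref{eq:exp} is therefore at most $2\delta/\eps$ in norm, and the remainder is at most $4\delta^2/(\eps(\eps-\delta))\le4\delta/(9\eps)$. Now integrate in $s$.
\end{proof}

\section{Conditioning}\label{sec:cond}

The first estimate is the spectral norm version of a bound in \cite[Sec.~3]{ian}.

\begin{lemma}\label{lem:cond}
Let $A=X^*\diag(a_i)X$ and $B=X^*\diag(b_i)X$ be positive, with $1/r\le a_i/b_i\le r$ for all $i$. Then $\|d\varphi_{(A,B)}\|\le\mu(X)^2\sqrt r$.
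\end{lemma}

\begin{proof}
By congruence invariance it suffices to treat $X=I$. By \eqref{eq:exp}, the two partial derivatives are positive linear maps, so they attain their norms at $I$ (the Russo--Dye theorem, see \cite[Sec.~2.3]{bhatia}). Their values at $I$ are $\frac12\diag(\sqrt{b_i/a_i})$ and $\frac12\diag(\sqrt{a_i/b_i})$.
\end{proof}

The backward error depends on the opposite question: how much must the data move to produce a prescribed change of the mean? For a mean \eqref{eq:ka} and $0<\delta\le1$, define
\begin{equation}\label{eq:h}
h(\delta)=\sqrt\delta\min_{\delta\le\la\le1/\delta}\frac{f(\la)}{\sqrt\la}.
\end{equation}
Since $f(\la)\ge\min\{1,\la\}$, we always have $h(\delta)\ge\delta$.

\begin{Prop}\label{prop:absorb}
Let $A,B$ be positive and let $E$ be Hermitian.
\begin{enumerate}
\item[(a)] If $A\#B+E$ is positive, then it equals $A\#B'$ for a positive $B'$ with
\[
\|B'-B\|\le2\|E\|\sqrt{\|A^{-1}\|\|B\|}+\|E\|^2\|A^{-1}\|.
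\]
\item[(b)] If $\delta I\le A,B\le I$ and $\|E\|<\delta$, then for every mean $A\ms B+E=A'\ms B'$, where $A',B'$ are positive and $\|(A'-A,B'-B)\|\le3\|E\|/h(\delta)$.
\end{enumerate}
\end{Prop}

\begin{proof}
(a) Let $G=A\#B$ and $B'=(G+E)A^{-1}(G+E)$. The Riccati characterization gives $G+E=A\#B'$. The bound follows by expanding $B'$, because
\[
\|A^{-1}G\|^2=\|GA^{-2}G\|\le\|A^{-1}\|\,\|GA^{-1}G\|=\|A^{-1}\|\|B\|.
\]

(b) Let $G=A\ms B$, so that $G\ge\delta I$. The matrix
\[
E_1=\sum_{k\ge1}\binom{1/2}{k}(EG^{-1})^{k-1}E
\]
is Hermitian, and $\|E_1\|\le\|E\|$ since $\sum_{k\ge1}\bigl|\binom{1/2}k\bigr|=1$. The matrix $N=I+E_1G^{-1}$ satisfies $N^2=I+EG^{-1}$ and $GN^*=NG$. Hence $N$ is invertible and $NGN^*=G+E$. Take $A'=NAN^*$ and $B'=NBN^*$. Since $\|G^{-1}E_1\|\le1$,
\[
\|A'-A\|=\|E_1G^{-1}A+AG^{-1}E_1+E_1G^{-1}AG^{-1}E_1\|\le3\|E\|\,\|G^{-1}A\|.
\]
The eigenvalues of $A^{-1}B$ lie in $[\delta,1/\delta]$. Diagonalizing $A$ and $B$ by a congruence, we get from \eqref{eq:h} that $G^{-1}AG^{-1}\le\delta h(\delta)^{-2}B^{-1}\le h(\delta)^{-2}I$. As $A^2\le A$, it follows that $\|G^{-1}A\|\le1/h(\delta)$. The same argument bounds $B'-B$.
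\end{proof}

\section{Lower bounds for the backward error}\label{sec:lower}

We look for an integer combination of four entries of the mean which hardly changes when the data are perturbed. For a machine matrix this combination is a multiple of $u$. We choose the data so that its value stays strictly between $0$ and $u$.

Let $n\ge3$, and set
\[
S=I+e_1(e_2+e_3)^T,\qquad \wt Y=S^{-T}YS^{-1}.
\]
Note that $\|S\|^2=\|S^{-1}\|^2=2+\sqrt3<4$.

\begin{lemma}\label{lem:grid}
Let $Y$ be a machine matrix. Suppose that $\|\wt Y-D\|\le1/4$ for a nonnegative diagonal matrix $D$ with $D_{11}\ge1$. Then $\re\wt Y_{23}\in u\mathbb Z$.
\end{lemma}

\begin{proof}
For $i,j\le3$ we have $(S^TDS)_{ij}\ge1$ and $\|Se_i\|\|Se_j\|\le2$. Thus $\re Y_{ij}\ge1/2$, and so $\re Y_{ij}\in u\mathbb Z$. Finally, $\wt Y_{23}=Y_{23}-Y_{21}-Y_{13}+Y_{11}$.
\end{proof}

Define
\[
A_0=\diag(1,1,\eps)\oplus I_{n-3},\qquad B_0=\diag(1,\eps,1)\oplus I_{n-3},\qquad F=e_2e_3^T+e_3e_2^T.
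\]
Our data are $A=S^T(A_0+\eta F)S$ and $B=S^T(B_0+\eta F)S$, that is,
\begin{equation}\label{eq:ex}
A=\begin{bmatrix}1&1&1\\1&2&1+\eta\\1&1+\eta&1+\eps\end{bmatrix}\oplus I_{n-3},\qquad
B=\begin{bmatrix}1&1&1\\1&1+\eps&1+\eta\\1&1+\eta&2\end{bmatrix}\oplus I_{n-3}.
\end{equation}
The parameters $\eps,\eta$ will be powers of $2$ in $[2u,1]$ with $\eta\le\sqrt\eps/16$. Then $(A,B)$ is a machine pair and $\|(A,B)\|\le4$. By congruence invariance, if $\beta(Y)<\rho/16$, then
\begin{equation}\label{eq:red}
\wt Y=(A_0+H)\ms(B_0+K)\quad\text{for some $H,K$ with}\quad\|(H-\eta F,\,K-\eta F)\|\le\rho .
\end{equation}

\subsection{Arbitrary algorithms}

The next result is stated for any mean, since we use it again in Section \ref{sec:other}.

\begin{Prop}\label{prop:lower}
Let $n\ge3$, let $\sigma$ be a mean, and set $g(\eps)=1\ms\eps+\eps\ms1$. Let $\eps\ge32u$ be a power of $2$ such that $g(\eps)\le1/4$. Let $\eta$ be the largest power of $2$ not exceeding $\min\{\eps/16,\,u/(2g(\eps))\}$. Then \eqref{eq:ex} is a machine pair with $\mu(A),\mu(B)\le16/\eps$, and every machine matrix $Y$ satisfies
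\[
\beta(Y)\ge\frac{\eta}{32}\ge\frac1{512}\min\Bigl\{\eps,\frac u{g(\eps)}\Bigr\}.
\]
\end{Prop}

\begin{proof}
The hypotheses give $\eps\le1/8$ and $2u\le\eta\le\eps/16$. So \eqref{eq:ex} is a machine pair, and both condition numbers are at most $(2+\sqrt3)^2(1+\eta)/(\eps-\eta)\le16/\eps$.

Suppose that $\beta(Y)<\eta/32$. Then \eqref{eq:red} holds with $\rho=\eta/2$, and $\|(H,K)\|\le\delta:=3\eta/2\le3\eps/32$. Lemma \ref{lem:lip} gives $\|\wt Y-A_0\ms B_0\|\le1/4$. By Lemma \ref{lem:grid}, $\re\wt Y_{23}\in u\mathbb Z$.

We now evaluate the $(2,3)$ entry of \eqref{eq:exp} at $(A_0,B_0)$. The matrix $C$ is diagonal, with all diagonal entries equal to $1$ except
\[
c_2=s+(1-s)\eps,\qquad c_3=s\eps+1-s.
\]
Put $w(s)=\eps/(c_2c_3)$. Since $c_2+c_3=1+\eps$, $\ 1\hs\eps=\eps/c_2$ and $\eps\hs1=\eps/c_3$, we have
\[
\bar w:=\int w\,dm=\frac{g(\eps)}{1+\eps}.
\]
The constant term of \eqref{eq:exp} contributes nothing to the entry. The linear terms contribute $w(s)\bigl((1-s)H_{23}+sK_{23}\bigr)$, which is within $w(s)\eta/2$ of $w(s)\eta$.

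For the remainder we use
\[
\|e_2^T(QH-PK)\|\le\frac{(1+\eps)\delta}{c_2},\qquad
\|(HQ^*-KP^*)e_3\|\le\frac{(1+\eps)\delta}{c_3}.
\]
The smallest diagonal entry $c$ of $C$ is at least $\eps$ and at least $s(1-s)$. Hence
\[
s(1-s)\|C'^{-1}\|\le\frac c{c-\delta}\le\frac\eps{\eps-\delta}.
\]
So the remainder contributes at most $w(s)(1+\eps)^2\delta^2/(\eps-\delta)\le w(s)\eta/5$ in modulus.

Integrating, we find $|\wt Y_{23}-\bar w\eta|\le0.7\,\bar w\eta$. Since $0<\bar w\eta\le u/2$, this gives $0<\re\wt Y_{23}<u$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge3$, $u\le2^{-15}$ and $\kappa\ge1$. There is a real machine pair with $\mu(A),\mu(B)\le\kappa$ such that every machine matrix $Y$, as an approximation to $A\#B$, satisfies
\[
\beta(Y)\ge2^{-13}\min\{u\sqrt\kappa,\ u^{2/3}\}.
\]
\end{theorem}

\begin{proof}
Suppose that $\kappa\ge2^{10}$, and let $\eps$ be the smallest power of $2$ with $\eps\ge\max\{16/\kappa,u^{2/3}\}$. Then $32u\le\eps\le2^{-6}$ and $g(\eps)=2\sqrt\eps\le1/4$. Since $\eps\ge u/\sqrt\eps$, Proposition \ref{prop:lower} gives
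\[
\beta(Y)\ge\frac u{1024\sqrt\eps}\ge\frac u{1024\sqrt2}\min\Bigl\{\frac{\sqrt\kappa}4,\ u^{-1/3}\Bigr\},
\]
which is enough.

If $\kappa<2^{10}$, take $A=\frac12I$ and $B=(\frac12+u)I$. The diagonal entries $\frac12\sqrt{1+2u}$ of $A\#B$ have distance at least $u/4$ from $\mathbb F$. Lemma \ref{lem:lip} with $\eps=1/2$ gives $\beta(Y)\ge u/20\ge2^{-13}u\sqrt\kappa$.
\end{proof}

\begin{Rem}
In IEEE double precision, take $\eps=2^{-34}$ and $\eta=2^{-38}$ in \eqref{eq:ex}. By Proposition \ref{prop:lower}, no double precision matrix is the geometric mean of a pair at relative distance less than $1024u$ from $(A,B)$. We have not tried to optimize the constant. The size $n=3$ is the one arising in diffusion tensor imaging \cite[Sec.~7.2]{ian}.
\end{Rem}

\subsection{Algorithms with a small forward error}

The proof above needs $\eta$ to be smaller than $\eps$, so that the perturbation cannot change the small eigenvalues by much. If $Y$ is known to be accurate, we can drop this restriction by using the Riccati equation in place of the expansion \eqref{eq:exp}. Let
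\[
G_0=A_0\#B_0=\diag(1,\sqrt\eps,\sqrt\eps)\oplus I_{n-3}.
\]
In this subsection all constants are absolute.

\begin{lemma}\label{lem:ric}
Let $\rho\le\eta\le\sqrt\eps\le1/2$. Suppose that \eqref{eq:red} holds for the geometric mean and that $\|\wt Y-G_0\|\le\sqrt\eps/2$. Then
\[
\wt Y_{23}=\eta(\wt Y_{22}+\wt Y_{33})+O\bigl(\sqrt\eps\,(\rho+\eps)\bigr).
\]
\end{lemma}

\begin{proof}
Let $A'=A_0+H$ and $B'=B_0+K$. Deleting the third row and column of $A'$ leaves a matrix within $\rho$ of the identity. Let $M$ be its inverse, with a zero third row and column inserted, so that $M=I-e_3e_3^T+O(\rho)$. By the block inversion formula, every column of $A'^{-1}-M$ is a multiple of
\[
x=e_3-MA'e_3=e_3-\eta e_2+O(\rho).
\]
Since $B'=\wt YA'^{-1}\wt Y$, the vector $z=(B'-\wt YM\wt Y)e_3$ is a multiple of $v=\wt Yx$. In particular, $v_2z_3=v_3z_2$.

The second and third rows and columns of $\wt Y$ have norm at most $\frac32\sqrt\eps$. Therefore $v_2,v_3=O(\sqrt\eps)$ and
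\begin{align*}
z_2&=\eta+O(\rho+\eps), & v_2&=\wt Y_{23}-\eta\wt Y_{22}+O(\rho\sqrt\eps),\\
z_3&=1+O(\rho+\eps), & v_3&=\wt Y_{33}+O(\eta\sqrt\eps).
\end{align*}
The relation $v_2z_3=v_3z_2$ gives $v_2=\eta v_3+O(\sqrt\eps(\rho+\eps))$. The claim follows because $\eta^2\le\eps$.
\end{proof}

\begin{theorem}\label{thm:trade}
There is an absolute constant $c>0$ with the following property. For $n\ge3$, $u\le2^{-15}$ and $u\le\zeta\le u^{2/3}$, there is a real machine pair such that, for every machine matrix $Y$,
\[
\frac{\|Y-A\#B\|}{\|A\#B\|}\le\zeta\cond(A,B)\qquad\text{implies}\qquad\beta(Y)\ge\frac{c\,u}{\sqrt\zeta}.
\]
\end{theorem}

\begin{proof}
Let $\eps$ be the power of $4$ with $2^{10}\zeta\le\eps<2^{12}\zeta$. Let $c_0\le2^{-12}$ be a positive absolute constant, to be fixed below. If $\eps^{3/2}>c_0u$, then $u/\sqrt\zeta=O(u^{2/3})$, and the claim follows from Theorem \ref{thm:main} with $\kappa=u^{-2/3}$.

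So assume that $\eps^{3/2}\le c_0u$, and take \eqref{eq:ex} with $\eta=u/(8\sqrt\eps)$. We have $\eps\le2^{-8}$ and $2u\le\eta\le\sqrt\eps/16$, so this is a machine pair.

We first bound the derivative. Let $\omega\in(0,1)$ solve $\omega/(1+\omega^2)=\eta/(1+\eps)$; then $\omega\le2\eta\le\sqrt\eps/8$. Set
\[
W=I+\omega F,\qquad a=\frac{1-\omega^2\eps}{1-\omega^4},\qquad b=\frac{\eps-\omega^2}{1-\omega^4}.
\]
Direct multiplication gives
\[
A_0+\eta F=W\bigl(\diag(1,a,b)\oplus I\bigr)W,\qquad
B_0+\eta F=W\bigl(\diag(1,b,a)\oplus I\bigr)W.
\]
Here $1\le a/b\le2/\eps$ and $\mu(WS)\le4$. By Lemma \ref{lem:cond}, $\|d\varphi_{(A,B)}\|\le23/\sqrt\eps$.

The hypothesis on $Y$ now gives $\|Y-A\#B\|\le92\zeta/\sqrt\eps$. With $G_1=(A_0+\eta F)\#(B_0+\eta F)$, it follows that
\[
\|\wt Y-G_1\|\le368\,\zeta/\sqrt\eps\le0.36\sqrt\eps.
\]
Since $\pm\eta F\le A_0/16$ and $\pm\eta F\le B_0/16$, monotonicity gives $\pm(G_1-G_0)\le G_0/16$. The matrix $G_1-G_0$ vanishes outside the block with indices $2,3$, so its norm is at most $\sqrt\eps/16$. Hence $\|\wt Y-G_0\|\le\sqrt\eps/2$. From this and Lemma \ref{lem:grid},
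\[
\re\wt Y_{23}\in u\mathbb Z,\qquad \frac u8\le\eta\re(\wt Y_{22}+\wt Y_{33})\le\frac{3u}8 .
\]
If $\beta(Y)<c_0\eta/16$, then Lemma \ref{lem:ric} with $\rho=c_0\eta$ shows that these two numbers differ by $O(c_0u)$. This is impossible when $c_0$ is small enough. Thus $\beta(Y)\ge c_0\eta/16\ge2^{-13}c_0u/\sqrt\zeta$.
\end{proof}

\section{An algorithm based on the QR factorization}\label{sec:alg}

To attain the lower bounds we shift the data and then diagonalize them by a congruence, without inverting any matrix. The diagonalization through a QR factorization of the stacked Cholesky factors follows Wang and Zhao \cite{wz}. The final formula is the one in the generalized singular value algorithm of \cite[Alg.~7]{bi}. What we add is the shift, which balances two sources of backward error, and its analysis.

\begin{Alg}[Shifted Cholesky--QR method]\label{alg}
Given a machine pair $(A,B)$ and a positive shift $\tau\in\mathbb F$, compute $Y\approx A\#B$.
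\begin{enumerate}
\item Divide $A$ and $B$ by powers of $4$, say $\alpha_A$ and $\alpha_B$, so that the largest diagonal entry of each lies in $(1/4,1]$.
\item Compute the Cholesky factorizations $A+\tau I=R_A^*R_A$ and $B+\tau I=R_B^*R_B$.
\item Compute the thin Householder QR factorization $\begin{bmatrix}R_A\\R_B\end{bmatrix}=\begin{bmatrix}U_A\\U_B\end{bmatrix}R$.
\item Compute the Schur decomposition $U_A^*U_A=V\diag(a_i)V^*$. Replace each $a_i$ by the nearest point of $[u,1-u]$. Set $b_i=1-a_i$ and $X=V^*R$.
\item Form the Hermitian matrix $Y=\sqrt{\alpha_A\alpha_B}\;X^*\diag(\sqrt{a_ib_i})X$ from its upper triangle.
\end{enumerate}
\end{Alg}

Counting $9n^3$ arithmetic operations for the Schur decomposition, the total cost is about $20n^3$ operations.

In this section the constants in $O(\cdot)$ depend only on $n$. We use the following standard results, for matrices of norm $O(1)$ and sufficiently small $u$.
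\begin{itemize}
\item The Cholesky factorization of a matrix $M\ge C_nuI$ runs to completion, and the computed factor satisfies $R^*R=M+O(u)$ \cite[Sec.~10.1]{asna}.
\item The computed Householder QR factors of $M$ satisfy $UR=M+O(u)$ and $U^*U=I+O(u)$ \cite[Sec.~19.3]{asna}.
\item The computed Schur decomposition of a Hermitian $M$ satisfies $VDV^*=M+O(u)$ and $V^*V=I+O(u)$, with $D$ real and diagonal \cite[Sec.~8.3]{gvl}.
\end{itemize}

\begin{theorem}\label{thm:alg}
There is a constant $C_n$ such that the following holds whenever $C_nu\le\tau\le1/6$. For every machine pair, Algorithm \ref{alg}, run with unit roundoff $u$, returns a positive matrix $Y$ with
\begin{gather}
\frac{\|Y-A\#B\|}{\|A\#B\|}\le8\tau\cond(A,B),\label{eq:fwd}\\
\beta(Y)\le C_n\Bigl(\tau+u\min\bigl\{\mu(A),\ \mu(B),\ 1/\tau\bigr\}^{1/2}\Bigr).\label{eq:bwd}
\end{gather}
\end{theorem}

\begin{proof}
The scalings are exact. We first work with the scaled matrices, whose norms lie in $(1/4,n]$. All symbols from the algorithm denote computed quantities, and all of them have norm $O(1)$.

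We have $U_A^*U_A+U_B^*U_B=I+O(u)$. So the computed eigenvalues in step 4 lie within $O(u)$ of $[0,1]$, and their replacement changes them by $O(u)$. It follows that
\[
U_A^*U_A=V\diag(a_i)V^*+O(u),\qquad U_B^*U_B=V\diag(b_i)V^*+O(u).
\]
Define, in exact arithmetic, $\wh A=X^*\diag(a_i)X$ and $\wh B=X^*\diag(b_i)X$. Then
\[
\wh A=R^*U_A^*U_AR+O(u)=R_A^*R_A+O(u)=A+\tau I+O(u),
\]
and likewise for $\wh B$. If $C_n$ is large enough, we obtain
\begin{equation}\label{eq:sandwich}
\tfrac12\tau I\le\wh A-A\le\tfrac32\tau I,\qquad \tfrac12\tau I\le\wh B-B\le\tfrac32\tau I .
\end{equation}
In particular $X$ is invertible, and by congruence invariance
\begin{equation}\label{eq:fact}
\wh G:=X^*\diag(\sqrt{a_ib_i})X=\wh A\#\wh B\ge\tfrac12\tau I.
\end{equation}
Step 5 yields $Y=\wh G+E$ with $E$ Hermitian and, entrywise, $|E|\le O(u)\,|X|^T\diag(\sqrt{a_ib_i})|X|$. The last matrix is positive semidefinite and has the same trace as $\wh G$. Hence $\|E\|=O(u)\|\wh G\|=O(u)$. Enlarging $C_n$, we may assume that $\|E\|<\tau/2$ and $\|E\|\le\tau\|\wh G\|$. Then $Y$ is positive.

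Apply Proposition \ref{prop:absorb}(a) to $(\wh A,\wh B)$. By \eqref{eq:sandwich}, $\|\wh A^{-1}\|\le\min\{4\mu(A),2/\tau\}$, and so $\|E\|^2\|\wh A^{-1}\|\le\|E\|$. We get $Y=\wh A\#B'$ with
\[
\|B'-\wh B\|=O\bigl(u\min\{\mu(A),1/\tau\}^{1/2}\bigr).
\]
The roles of $A$ and $B$ can be exchanged. For the original data, $\alpha_A\le4\|A\|$ and $\alpha_B\le4\|B\|$, so undoing the scaling gives \eqref{eq:bwd}.

For \eqref{eq:fwd} we express everything in the original scaling. Let $G=A\#B$ and $\delta=6\tau\|(A,B)\|$. By \eqref{eq:sandwich}, monotonicity and concavity,
\[
G\le\wh G\le(A+\delta I)\#(B+\delta I)\le G+\delta\,d\varphi_{(A,B)}[I,I].
\]
Thus $\|\wh G-G\|\le6\tau\cond(A,B)\|G\|$. Since $d\varphi_{(A,B)}[A,B]=G$, we have $\cond(A,B)\ge1$. Therefore $\|E\|\le\tau\|\wh G\|\le2\tau\cond(A,B)\|G\|$, and \eqref{eq:fwd} follows.
\end{proof}

\begin{Cor}\label{cor:opt}
Let $u$ be sufficiently small in terms of $n$. With a suitable shift, Algorithm \ref{alg} provides either one of the following guarantees for all machine pairs.
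\begin{enumerate}
\item[(a)] The backward error is at most $C_n\min\{u\sqrt\kappa,u^{2/3}\}$, where $\kappa=\min\{\mu(A),\mu(B)\}$.
\item[(b)] For a given $\zeta\in[C_nu,u^{2/3}]$, the relative error is at most $\zeta\cond(A,B)$ and the backward error is at most $C_nu/\sqrt\zeta$.
\end{enumerate}
Thus Theorem \ref{thm:main}, and Theorem \ref{thm:trade} for these $\zeta$, are sharp up to factors depending on $n$.
\end{Cor}

\begin{proof}
For (a), use the smallest shift allowed by Theorem \ref{thm:alg} if $\kappa\le u^{-2/3}$, and a shift of order $u^{2/3}$ otherwise. The comparison needs to be right only within a factor of $2$. It can therefore be made with the computed eigenvalues of the scaled matrices, whose errors are $O(u)$.

For (b), let $\tau$ be the power of $2$ in $(\zeta/16,\zeta/8]$, and note that $\zeta\le u/\sqrt\zeta$.
\end{proof}

\begin{Rem}\label{rem:fact}
The lower bounds depend on the result being stored entrywise. Suppose that we take $\tau$ of order $u$ and stop before step 5, keeping $X$, the $a_i,b_i$ and the scaling factors. By \eqref{eq:sandwich} and \eqref{eq:fact}, this factored form represents the exact mean of a pair at relative distance $O(u)$ from the data. Backward stability is lost only when the factors are multiplied out and rounded.
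\end{Rem}

\section{Other means}\label{sec:other}

The algorithms of \cite{ian} also involve the harmonic mean $A\mathbin{!_{1/2}}B$ and the weighted geometric means $A\#_tB=A(A^{-1}B)^t$. For a mean $\sigma$, let
\[
\beta_\sigma(n,u)=\sup_{(A,B)}\ \inf_Y\ \beta(Y),
\]
where $(A,B)$ ranges over the machine pairs of size $n$ and $Y$ over the machine matrices. This is the best worst-case backward error of any algorithm for $\sigma$.

\begin{Prop}\label{prop:upper}
If $\sqrt n\,u<\delta\le1$, then $\beta_\sigma(n,u)\le\delta+3\sqrt n\,u/h(\delta)$.
\end{Prop}

\begin{proof}
Let $\nu=\|(A,B)\|$, $\wh A=(1-\delta)A+\delta\nu I$ and $\wh B=(1-\delta)B+\delta\nu I$. These matrices are within $\delta\nu$ of the data and lie between $\delta\nu I$ and $\nu I$. Rounding the entries of $\wh A\ms\wh B$ causes a Hermitian error of norm at most $\sqrt n\,u\nu$. Divide by $\nu$ and apply Proposition \ref{prop:absorb}(b).
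\end{proof}

\begin{Cor}\label{cor:exp}
Fix $n\ge3$ and $t$ as below, and let $u\to0$.
\begin{enumerate}
\item[(a)] For $1/2\le t\le1$ and $A\ms B=(A\#_tB)\mathbin{!_{1/2}}(A\#_{1-t}B)$, the quantity $\beta_\sigma(n,u)$ is of exact order $u^{1/(1+t)}$. The case $t=1$ is the harmonic mean, with order $u^{1/2}$.
\item[(b)] For $0<t<1$ and $\sigma=\#_t$, the order of $\beta_\sigma(n,u)$ is at least $u^{1/(1+\min\{t,1-t\})}$ and at most $u^{1/(1+\max\{t,1-t\})}$.
\end{enumerate}
\end{Cor}

\begin{proof}
Let $0<q\le1$. If $g(\eps)=O(\eps^q)$, then Proposition \ref{prop:lower}, with $\eps$ of order $u^{1/(1+q)}$, gives a lower bound of order $u^{1/(1+q)}$. If $h(\delta)\ge\delta^q$, then Proposition \ref{prop:upper}, with $\delta=u^{1/(1+q)}$, gives an upper bound of that order.

In (a), $\sigma$ is a mean because it is a composition of means \cite{ka}, and
\[
f(\la)=\frac{\sqrt\la}{\cosh\bigl((t-\tfrac12)\log\la\bigr)}.
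\]
Hence $h(\delta)=f(\delta)\ge\delta^t$ and $g(\eps)=2f(\eps)\le4\eps^t$. In (b), $g(\eps)=\eps^t+\eps^{1-t}$ and $h(\delta)=\delta^{\max\{t,1-t\}}$.
\end{proof}

Proposition \ref{prop:lower} rules out backward stability only when $g(\eps)\to0$ as $\eps\to0$. This fails for many means, for instance for the average of the arithmetic and harmonic means, which is the second iterate of the averaging algorithm in \cite{ian}. A different example, in which the leading part of the derivative cancels, covers all the remaining cases.

\begin{theorem}\label{thm:all}
Let $n\ge4$, let $\sigma$ be a mean, and let $u$ be sufficiently small in terms of $n$ and $\sigma$. If $\sigma$ is a weighted arithmetic mean, then $\beta_\sigma(n,u)\le4\sqrt n\,u$. Otherwise,
\[
c_\sigma u^{3/4}\le\beta_\sigma(n,u)\le4n^{1/4}u^{1/2},
\]
where $c_\sigma>0$ depends only on $\sigma$.
\end{theorem}

\begin{proof}
For a weighted arithmetic mean, add $2\sqrt n\,u\|(A,B)\|I$ to both matrices and round their mean. The rounding error $E$ is smaller in norm than the shift. Adding $E$ to both shifted matrices gives a positive pair whose mean is the rounded matrix. This proves the first claim. The upper bound in the second claim is Proposition \ref{prop:upper} with $\delta=n^{1/4}u^{1/2}$, since $h(\delta)\ge\delta$.

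It remains to prove the lower bound when $m((0,1))>0$. From now on, constants depend only on $\sigma$.

\emph{A pair for which the derivative cancels.} For real $\xi$, let
\[
V_\xi=\begin{bmatrix}1&1-\xi\\-1&\xi\end{bmatrix},\qquad A_\xi=V_\xi^TV_\xi,\qquad B_\xi=V_\xi^T\diag(1,2)V_\xi .
\]
We have $\det V_\xi=1$ and $V_\xi^{-T}e_2=(1,1)^T$. So the $(2,2)$ entries of the matrices $P$ and $Q$ of Lemma \ref{lem:exp}, for the pair $(A_\xi,B_\xi)$, are
\[
p_\xi(s)=1-\frac{\xi(1-s)}{2-s},\qquad q_\xi(s)=1+\frac{\xi s}{2-s}.
\]
We claim that there are real $\xi,\xi'$ such that
\begin{equation}\label{eq:cancel}
\int s\,p_\xi p_{\xi'}\,dm=0,\qquad \int(1-s)\,q_\xi q_{\xi'}\,dm=0 .
\end{equation}
The sum of the two integrals is
\[
1+\xi\xi'\int\frac{s(1-s)}{(2-s)^2}\,dm,
\]
which vanishes for a unique, negative, value of $\xi\xi'$. For this value, the second integral is an affine function of $\xi+\xi'$ with slope $\int s(1-s)/(2-s)\,dm>0$, so it vanishes for a real value of $\xi+\xi'$. Two numbers with a real sum and a negative product are real, and the claim follows.

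Let $A_1$ be the $n\times n$ direct sum of $A_\xi$ on the ordered indices $(1,2)$, of $A_{\xi'}$ on the ordered indices $(4,3)$, and of the identity on the remaining indices. Define $B_1$ in the same way, and let $G_1=A_1\ms B_1$. Then $G_1$ has the same block structure, so $(G_1)_{23}=0$. Also $(G_1)_{11}=1+f(2)\ge1$, and $\gamma:=(G_1)_{22}>0$.

Let $L[H,K]$ be the integral of the linear terms of \eqref{eq:exp} at $(A_1,B_1)$, and let $\Pi=e_2e_2^T+e_3e_3^T$. By the block structure and \eqref{eq:cancel}, for all $H$ and $K$,
\begin{equation}\label{eq:zero}
L[\Pi H\Pi,\Pi K\Pi]_{23}=H_{23}\int(1-s)\,q_\xi q_{\xi'}\,dm+K_{23}\int s\,p_\xi p_{\xi'}\,dm=0 .
\end{equation}

\emph{The data.} Set $\eps=\sqrt u$, $\eta=\sqrt u/(2\gamma)$ and
\[
D=\diag(1,\sqrt\eps,\sqrt\eps)\oplus I_{n-3},\qquad N=I+\eta e_2e_3^T,\qquad T=DNS.
\]
Obtain $A$ and $B$ by rounding the entries of $T^TA_1T$ and $T^TB_1T$. The rounding errors have norm $O(u)$, while the smallest eigenvalues are of order $\eps$. So $(A,B)$ is a machine pair for small $u$, and $\|(A,B)\|=O(1)$.

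\emph{The contradiction.} Let $\rho=c\,u^{3/4}$, where $c\le1$ will be chosen below, and take $u$ so small that $u\le\rho$. Suppose that a machine matrix $Y$ has $\beta(Y)<\rho$. Then
\[
\wt Y=N^TDZDN,\qquad Z=(A_1+H)\ms(B_1+K),
\]
for some $H,K$ with $\|(DHD,DKD)\|=O(\rho)$. The last bound implies
\[
\|(H,K)\|=O(\rho/\eps),\qquad \|(H-\Pi H\Pi,\,K-\Pi K\Pi)\|=O(\rho/\sqrt\eps).
\]
Since $\rho/\eps\le u^{1/4}$, Lemma \ref{lem:exp} gives $Z=G_1+L[H,K]+O(\rho^2/\eps^2)$ for small $u$. Together with \eqref{eq:zero}, this yields
\[
Z=G_1+O(\rho/\eps),\qquad Z_{23}=O\bigl(\rho/\sqrt\eps+\rho^2/\eps^2\bigr).
\]
Consequently,
\[
\wt Y_{23}=\eps(Z_{23}+\eta Z_{22})=\frac u2+O\bigl(\rho\sqrt\eps+\rho^2/\eps+\eta\rho\bigr)=\frac u2+O(cu).
\]
The implied constant does not depend on $c$, so we can fix $c=c_\sigma$ such that $0<\re\wt Y_{23}<u$.

On the other hand, $\wt Y$ is within $O(u^{1/4})$ of $(I-\Pi)G_1(I-\Pi)$. This is a nonnegative diagonal matrix whose first entry is at least $1$. For small $u$, Lemma \ref{lem:grid} gives $\re\wt Y_{23}\in u\mathbb Z$, a contradiction.
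\end{proof}

\section{Conclusions}\label{sec:concl}

For fixed $n\ge3$ and a result stored as a machine matrix, the best backward error that can be guaranteed for $A\#B$ is of order $u^{2/3}$. If forward stability is also required, it is of order $u^{1/2}$. Both limits are reached in the working precision by the same algorithm, with different shifts. When a backward error of order $u$ is needed, the mean should be kept in the factored form of Remark \ref{rem:fact}.

Three questions remain open. Our examples need at least three dimensions, and we do not know whether a backward stable algorithm exists for $n=2$. For $A\#_tB$ with $0<t<1$ and $n\ge3$ we have ruled out backward stability, but our two exponents agree only at $t=1/2$. Finally, we do not know whether the order $u^{3/4}$ in Theorem \ref{thm:all} is exact for some mean.

\end{document}
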